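# The Price of the Reset Assumption in Single-Resource Rover Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical methods for stochastic over-subscription planning are optimal under the *reset* assumption, which says that a task loses its progress whenever the rover turns to something else. We ask how much more reward could be collected if progress were kept. We consider rover problems with one resource, a time budget B, in which travel times are deterministic and each task is a finite MDP with unit-time actions, located at one site. For these problems, the worst-case ratio between the two optimal values is log\* B up to an additive constant, where log\* is the iterated logarithm. The upper bound allows asymmetric travel times. The lower bound needs only Markov chains placed on a tree. With a single site, the ratio is bounded by a constant. With a second resource, or with uninterruptible actions of random duration, it can be Ω(log B / log log B).

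## Introduction

In an over-subscription planning problem (Smith 2004), an agent has more goals than its resources allow it to achieve. Meuleau, Brafman and Benazera (2006) model the stochastic version (SOSP) as a two-level hierarchy of Markov decision processes (MDPs). A root process moves a planetary rover between sites, and one sub-process describes each task. Their algorithms find a globally optimal factored policy under the *reset* assumption: a task that is interrupted returns to its initial state.

They justify the assumption by the design of the rover, and they point out that it is restrictive. It is natural to ask how restrictive. A rover that kept its progress could begin several experiments, see which look promising, and come back to finish them in the best order. A rover subject to reset can repeat its earlier work, but the repetition takes time and may have a different outcome. We call the worst-case ratio between the two optimal values the *price of reset*.

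We determine this price for problems with a single time budget B, deterministic travel times, and tasks that sit at fixed sites and can be aborted after every unit of time. For an absolute constant C,

$$\log^* B-7\;\le\;\text{price of reset}\;\le\;\log^* B+C .$$

The bounds do not depend on the number of tasks, their state spaces, or their rewards. No constant bounds the loss, but it grows extremely slowly.

The upper bound replays the work of an optimal policy at many starting times, and charges every replay to a decrease in the value function of the reset problem. The iterated logarithm appears in one place: disjoint intervals, each extended to the left in proportion to the logarithm of its length, overlap at most about log\* B times. The lower bound shows that this loss really occurs.

## Problem Formulation

### Rover SOSPs

A *rover SOSP* consists of the following.

- A finite set of sites, with an initial site $x_0$.
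- Nonnegative integer travel times $d(x,y)$ that satisfy $d(x,x)=0$ and the triangle inequality. They need not be symmetric.
- An integer budget $B\ge2$.
- Tasks $i=1,\dots,n$. Task $i$ has a site $x_i$, a reward $w_i\ge0$, and a finite MDP with distinct initial and goal states. Tasks may share a site.

The rover starts at $x_0$ at time 0. It may travel, wait for one time unit, or execute one action of an unfinished task at its current site. An action takes one time unit, and its outcome distribution depends only on the action and on the private state of that task. The reward $w_i$ is paid once, if task $i$ reaches its goal by time $B$. Policies may be randomized and history-dependent, and may continue after time $B$ without reward.

In the terms of Meuleau et al. (2006), the root process holds the site, the clock and the $Done_i$ flags.

### Reset and Resume

In the *reset model*, a free *Abort* action returns an unfinished task to its initial state. It is available between any two actions. It is compulsory before the rover travels, waits, or works on another task. In the *resume model*, there is no *Abort* action and private states persist.

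Let $V_{\rm reset}$ and $V_{\rm resume}$ be the optimal expected rewards in the two models. The price of reset $P(B)$ is the supremum of $V_{\rm resume}/V_{\rm reset}$ over rover SOSPs with budget $B$ and $V_{\rm reset}>0$.

Our bounds also hold if the resuming rover may restart a task when it wishes. To see this, give every non-goal state a copy of each action of the initial state. This provides the option and does not change $V_{\rm reset}$.

Logarithms are binary. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(r+1)=2^{\mathrm{tow}(r)}$. Then $\log^*B$ is the least $r$ with $\mathrm{tow}(r)\ge B$.

## The Upper Bound

Fix a deterministic optimal policy $\pi$ for the resume model. We may assume that all its travel and work end by time $B$, and that it then waits forever.

A *step* is one unit of work or waiting. For $u=1,2,\dots$, let $y_u$ be the site of step $u$ and let $D_u$ be the total travel time before it. Step $u$ ends at time $D_u+u$. Let $a_i$ be the total number of steps spent on task $i$, and let $W=\sum_i a_i$. All of these are random variables.

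An *attempt* is a possibly randomized rule for working on one task without interruption, from its initial state until success or abort. Its length may be zero.

Suppose a rule selects an initial segment of the steps of $\pi$ on task $i$, deciding on each step before its outcome is seen. An attempt can *replay* this segment. It simulates $\pi$ internally, samples the outcomes of all other tasks, and executes only the selected steps. The simulated run has the same law as a run of $\pi$. The simulation can also start from any history in which $\pi$ has not yet worked on $i$.

### Short Completions

If the first step on task $i$ is $u$, put $H_i=(B-D_u)/2$. Then $H_i\ge W/2$. Call a completion of $i$ *short* if $a_i\le H_i$. Any other completion has $a_i>W/2$, so a run contains at most one that is not short.

**Lemma 1.** *The expected reward of $\pi$ from short completions is at most $24\,V_{\rm reset}$.*

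*Proof.* Let $\rho_i(H)$ be the largest ratio of success probability to expected length among the finitely many nonempty deterministic attempts on $i$ of length at most $H$. Put $\rho_i(H)=0$ for $H<1$. Any attempt of length at most $H$, randomized or not, succeeds with probability at most $\rho_i(H)$ times its expected length. Define
$$z_i=\min\{1,\rho_i(H_i)\,a_i\},$$
with $z_i=0$ if $a_i=0$.

Condition on the history before the first step on $i$. This fixes $H_i$ and $\rho=\rho_i(H_i)$. If $\rho=0$, a short completion has probability zero. Otherwise let $K=\lfloor\min\{H_i,1/\rho\}\rfloor$. Replaying the first $K$ steps on $i$ gives
$$\Pr(i\text{ is completed and }a_i\le K)\le\rho\,\mathbb E\min\{a_i,K\}\le\mathbb E z_i .$$
A short completion with $a_i>K$ has $z_i=1$. Hence a short completion of $i$ has probability at most $2\,\mathbb Ez_i$. It now suffices to show that every run satisfies $\sum_iw_iz_i\le12\,V_{\rm reset}$.

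Fix a run, so that $a_i$, $H_i$, $z_i$ and $W$ are constants. For each $i$ with $z_i>0$, choose an attempt attaining $\rho_i(H_i)$, and let $p_i$ be its success probability. Put $\nu_i=z_i/(6p_i)$, and draw independent integers $N_i\in\{\lfloor\nu_i\rfloor,\lceil\nu_i\rceil\}$ with means $\nu_i$. A reset policy visits these tasks in the order of their first steps in the run. It makes $N_i$ attempts on task $i$, stopping early on success. Its travel time up to $x_i$ is at most $B-2H_i$.

Consider the $k$-th attempt on $i$, where $k\le\lceil\nu_i\rceil$, and condition on $N_i\ge k$. Since $k-1<\nu_i$, the expected total length of all earlier attempts is at most
$$\sum_{i':\,z_{i'}>0}\frac{\nu_{i'}p_{i'}}{\rho_{i'}(H_{i'})}\le \frac W6 .$$
This length therefore exceeds $W/2$ with probability at most $1/3$. An earlier attempt on $i$ succeeds with probability at most $(k-1)p_i\le1/6$.

So with probability at least $1/2$, the attempt is made and starts by time $B-2H_i+W/2\le B-H_i$. It then ends by time $B$. Summing over $k$, the policy earns at least $\nu_ip_iw_i/2=w_iz_i/12$ from task $i$. □

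### The Single-Reward Value

It remains to account for one completion per run. Let $U(x,t)$ be the optimal expected reward in the reset model of a rover that starts at $x$ at time $t$, with no task done, and stops at its first completion. Write
$$U_0=U(x_0,0)\le V_{\rm reset},\qquad f_i(t)=U(x_i,t),\qquad \bar w_i=\max\{w_i-U_0,0\}.$$
We have $U(x,t)=0$ for $t\ge B$. Since the rover can travel and wait, $U(x,t)\ge U(y,t')$ whenever $t'\ge t+d(x,y)$.

Let $X$ be the sum of $\bar w_i$ over the tasks that $\pi$ completes. Any one completion is worth at most $U_0+X$, so Lemma 1 gives
$$V_{\rm resume}\le25\,V_{\rm reset}+\mathbb EX. \tag{1}$$

**Lemma 2.** *For $t\ge d(x_0,x_i)$ and any attempt on $i$, of random length $L$,*
$$\bar w_i\Pr(\text{success and }t+L\le B)\le\mathbb E\,[f_i(t)-f_i(t+L)].$$

*Proof.* If $\bar w_i=0$, this follows from monotonicity. Otherwise let $S$ be the event on the left. Making the attempt, and continuing optimally if it is aborted, shows that
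$$f_i(t)\ge\mathbb E[w_i\mathbf 1_S+f_i(t+L)\mathbf 1_{S^c}].$$
Now use $w_i=\bar w_i+U_0\ge\bar w_i+f_i(t+L)$. □

We measure the decrease of $U$ along a run of $\pi$. Put $g_u(s)=U(y_u,D_u+s)$. This lies in $[0,U_0]$ and is nonincreasing in both $u$ and $s$. Let
$$\Theta_j=g_{2^j}(2^j)\quad(j\ge0),\qquad\Theta_j=U_0\quad(j<0).$$
The sequence $\Theta_j$ is nonincreasing. So for integers $p,q\ge0$,
$$\sum_j(\Theta_{j-p}-\Theta_{j+q})\le(p+q)\,U_0. \tag{2}$$

### The Anchored Replays

Lemma 2 requires a starting time that is fixed before the task's outcomes are seen. However, the time at which $\pi$ returns to a task may depend on those outcomes. We therefore use one replay for every starting time, and discard starting times as the run proceeds.

*Phase* $j\ge0$ consists of the steps $u$ with $2^{j-1}<u\le2^j$. A task *dominates at $j$* if it receives more than half of the first $2^j$ steps. A *reign* is a maximal interval $[j,l)$ of indices at which one task dominates. Reigns are finite and pairwise disjoint.

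Fix a task $i$ and an index $3\le j\le\lceil\log B\rceil$. Put $h=2^{j-3}$ and $m_k=\lceil2^{k/3}\rceil$. A step in phase $j-k$ has *age* $k$. For a step $u\le2^j$ on task $i$, of age $k$, define
$$\Lambda_u=g_u(h)-g_u(2^{j+m_k}),\qquad\phi_u=g_u(h)-m_k\Lambda_u .$$
Thus $\Lambda_u$ bounds the value lost during a long stay at $x_i$, and $\phi_u$ is the level reached after a loss $m_k$ times as large.

The *anchor* $\alpha(u)$ is the step on $i$, up to and including $u$, with the largest $\phi$. Ties go to the earliest. Define the following sets of integer starting times:
$$I_u=\{t: D_u+h<t\le D_u+2h\},$$
$$R_u=\{t>D_u+h: f_i(t+2^j)\ge\phi_{\alpha(u)}\},$$
$$S_u=I_{\alpha(u)}\cup R_u .$$
The set $R_u$ keeps later starting times available. The window $I_{\alpha(u)}$ is a fallback in case $\pi$ returns later than $R_u$ allows.

Call $u$ *near* if $g_u(2^{j+1})\ge\phi_{\alpha(u)}$. If $u$ is near, then $I_u\subseteq R_u$. A step that is its own anchor is near, because $m_k\ge1$ gives
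$$\phi_u\le g_u(2^{j+m_k})\le g_u(2^{j+1}).$$

Next we define $S_u$ for steps $u>2^j$ on task $i$. Suppose that $i$ has a reign $[j,l)$ starting at $j$. Let $u^*$ be its last step among the first $2^j$. This step lies in phase $j$. Put $\beta=u^*$ if $u^*$ is near, and $\beta=\alpha(u^*)$ otherwise. Set $S_u=I_\beta$ for the steps on $i$ in phases $j+1,\dots,l$. In all other cases set $S_u=\emptyset$.

The sets $S_u$ shrink along the steps on $i$. Indeed, up to step $2^j$ the sets $R_u$ shrink, since $D_u$ and $\phi_{\alpha(u)}$ do not decrease. When the anchor changes, it changes to $u$ itself, and then $S_u=R_u$. Finally, $I_\beta\subseteq S_{u^*}$.

Each $S_u$ is also known before the outcome of step $u$. In particular, whether a step in phase $j'>j$ receives $I_\beta$ depends only on dominance at $j-1,\dots,j'-1$. The following is therefore a valid replay.

```
1: Simulate π internally.
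2: for every step u of π on task i do
3:    if t is in S_u then execute the step, else Abort and stop.
4: Abort if task i is unfinished.
```
Algorithm 1: Replay $(i,j,t)$

Let $L_{ijt}$ be the length of this replay, and define the *charge*
$$C_{ij}=\frac1h\sum_{t\ge0}\bigl(f_i(t)-f_i(t+L_{ijt})\bigr).$$
We view all charges as functions of the same run of $\pi$.

**Lemma 3.** $\ \mathbb EX\le4U_0+\mathbb E\sum_{i,j}C_{ij}$.

*Proof.* Suppose that step $u\le4$ is the first step on task $i$, and condition on the history before it. Replay all the work on $i$ from time $D_u$. By Lemma 2, task $i$ contributes at most $U_0$ in expectation. Tasks begun in the first four steps thus contribute at most $4U_0$.

Now suppose that another task $i$ is completed, at step $u$ in phase $J$. Then $J\ge3$, and $i$ does not dominate at 2. Let $j\in[3,J]$ be the largest index such that $i$ does not dominate at $j-1$. Either $j=J$, or $i$ has a reign $[j,l)$ with $l\ge J$. In both cases, the set $S_u$ for this $j$ contains $I_v$ for some step $v\le u$ on $i$.

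At least $2h$ of the first $2^{j-1}$ steps are not on $i$, so $a_i\le u-2h$. For each of the $h$ times $t\in I_v$, replay $(i,j,t)$ therefore succeeds, and it ends at
$$t+a_i\le D_v+u\le D_u+u\le B.$$
Apply Lemma 2 to every replay, weight it by $1/h$, and sum. Replays with $t<d(x_0,x_i)$ are empty and can be omitted. □

### Computing the Charges

We bound the total charge in every run. The charge $C_{ij}$ is a sum over the steps on $i$. If $u$ is the $a$-th such step, its share is
$$\frac1h\sum_{t\in S_u}\bigl(f_i(t+a-1)-f_i(t+a)\bigr). \tag{3}$$
For a step $u\le2^j$ of age $k$ and any integer $q\ge0$, monotonicity gives
$$g_u(h)\le\Theta_{j-k-3},\qquad g_u(s)\ge\Theta_{j+q}\ \text{ for } s\le2^{j+q}. \tag{4}$$
Define
$$Q_j=\sum_{k\ge0}\frac{\Theta_{j-k-3}-\Theta_{j+1}}{m_k}.$$
By (2), $\sum_jQ_j\le U_0\sum_k(k+4)/m_k=O(U_0)$. All implied constants are absolute.

**Lemma 4.** *In every run, the shares of the steps $u\le2^j$, summed over $i$ and $j$, total $O(U_0)$.*

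*Proof.* Let $u$ have age $k$, and let its anchor $\alpha$ have age $k'$. Note that $1\le a\le2^j$.

If $R_u$ is nonempty, it is an interval beginning at $D_u+h+1$. The sum in (3) over $R_u$ telescopes to at most
$$g_u(h)-\phi_\alpha\le g_u(h)-\phi_u=m_k\Lambda_u .$$
The sum over $I_\alpha$ telescopes to at most $g_\alpha(h)-g_\alpha(2^{j+1})\le\Lambda_\alpha$. From $\phi_\alpha\ge\phi_u$ and (4),
$$\Lambda_\alpha\le\frac{g_\alpha(h)-g_u(h)+m_k\Lambda_u}{m_{k'}}\le Q_j+m_k\Lambda_u .$$
Also $\Lambda_u\le\Theta_{j-k-3}-\Theta_{j+m_k}$ by (4). The share of $u$ is therefore at most
$$\frac1h\bigl(Q_j+2m_k(\Theta_{j-k-3}-\Theta_{j+m_k})\bigr).$$

Each step belongs to at most one task. There are $8h$ steps up to $2^j$, and at most $8h\,2^{-k}$ of them have age $k$. Summing over steps and then over $j$, and using (2), we obtain at most
$$8\sum_jQ_j+16\,U_0\sum_{k\ge0}2^{-k}m_k(k+3+m_k)=O(U_0).\qquad\square$$

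**Lemma 5.** *In every run, the shares of the steps $u>2^j$, summed over $i$ and $j$, total at most $(\log^*B+O(1))\,U_0$. With a single site they total $O(U_0)$.*

*Proof.* These shares come from reigns. Consider a reign $[j,l)$, and let $k$ be the age of its step $\beta$. The task receives at most $2^{l-1}$ of the first $2^l$ steps, and $2h\le2^{l-1}$. Telescoping separately for each $t\in I_\beta$, the shares of the reign total at most
$$g_\beta(h)-g_\beta(2^l). \tag{5}$$

Suppose first that $k>0$ and $l-j\le m_k$. Then $\beta\ne u^*$, so $u^*$ is not near and $\phi_\beta>g_{u^*}(2^{j+1})$. Hence (5) is at most
$$\Lambda_\beta=\frac{g_\beta(h)-\phi_\beta}{m_k}\le\frac{g_\beta(h)-g_{u^*}(2^{j+1})}{m_k}\le Q_j .$$
At most one reign starts at each $j$, so these reigns total $O(U_0)$.

Every other reign has $k\le3\log(l-j)$. By (4), the quantity (5) is then at most $\Theta_{j-k-3}-\Theta_l$. This difference includes the decrement $\Theta_z-\Theta_{z+1}$ only if
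$$j-3-3\log(l-j)\le z<l. \tag{6}$$
The decrements sum to at most $U_0$ and vanish for $z<-1$. It remains to count the reigns that satisfy (6) for a fixed $z\ge-1$.

At most one of them has $j\le z$. Let the others start at $z+b_1<z+b_2<\cdots$. Then $r\le b_r\le\lceil\log B\rceil+1\le6B$. By (6), the $r$-th has length at least $2^{b_r/3-1}$. Since reigns are disjoint,
$$b_{r+1}\ge2^{b_r/3-1}.$$
For $r\ge24$ this implies $b_{r+1}/6\ge2^{b_r/6}$. Thus $b_{24+s}/6>\mathrm{tow}(s)$, which forces $s<\log^*B$. So at most $\log^*B+24$ reigns satisfy (6).

With a single site, $g_u$ does not depend on $u$. Every step is then near, because its anchor is. Every reign therefore has $k=0$, and each decrement is counted at most four times. □

**Theorem 1.** *There is an absolute constant $C$ such that every rover SOSP satisfies*
$$V_{\rm resume}\le(\log^*B+C)\,V_{\rm reset}.$$
*With a single site, $V_{\rm resume}\le C\,V_{\rm reset}$.*

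*Proof.* Combine (1) with Lemmas 3, 4 and 5, and use $U_0\le V_{\rm reset}$. □

## The Lower Bound

In the instances below, the resuming rover tests tasks until it finds a promising one. It suspends that task, solves a smaller instance of the same kind, and returns. A rover subject to reset that makes the same excursion has too little time left to reproduce the promising outcome.

### Lottery Tasks

The sites are the vertices of a weighted tree rooted at $x_0$, and $d$ is the tree distance. We may assume that the rover crosses one edge at a time. Its *delay* at site $x$ and time $t$ is $t-d(x_0,x)$. Moving away from the root leaves the delay unchanged. Moving a distance $\ell$ toward the root adds $2\ell$, and each step adds 1.

Fix a small $\delta>0$. A *lottery task* at site $x$ has parameters $(c,\varepsilon,L,A,v)$ and a deadline $T=d(x_0,x)+A+L<B$. It is a Markov chain with three parts.

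1. A *test* of $c$ steps, which is passed with probability $\varepsilon$.
2. A *preparation* of $L$ steps. It ends with a *draw*, which is won with probability $\delta$.
3. A further $B-T$ steps, which lead to the goal.

A failed test or a lost draw leads to a dead state. The reward is $v/\delta$.

A draw is *timely* if it occurs by time $T$. For an uninterrupted preparation, this means that the preparation starts at delay at most $A$. The *score* of a run is the sum of $v$ over its timely draws.

A reward requires a winning timely draw, so the expected reward of any policy is at most its expected score. Conversely, consider a plan that makes at most $r$ draws, all timely, and ignores their outcomes. Following it until the first win, and then finishing that task, earns at least $(1-\delta)^r$ times the plan's expected score.

### The Recursive Instance

We define rooted trees $G_r$ carrying lottery tasks, together with integers $F_r$. For a positive integer $\lambda$, the tree $\lambda G_r$ is obtained by multiplying all edge lengths and all parameters $c,L,A$ by $\lambda$. Let $v_r=1-2^{-r}$.

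The tree $G_0$ is one site with no task, and $F_0=1$. For $r\ge1$, write $F=F_{r-1}$ and put
$$\varepsilon=\frac1{2^{r+1}F},\quad N=\frac r\varepsilon,\quad M=2^NF,\quad L=(2N+2)M,\quad F_r=8NM .$$
The tree $G_r$ has a *spine* $p_1,\dots,p_N$, rooted at $p_1$, whose edges have length $2M$. At each $p_j$ we attach:

- an edge of length $\Delta_j=(N+1-j)M$, leading to the root of a *side copy* $2^jG_{r-1}$;
- a lottery task with parameters $(2^{j-1},\varepsilon,L,A_j,v_r)$, where $A_j=2\Delta_j+2^jF$.

Note that $A_j\le(2N+1)M<L$. By induction, every task of $G_r$ satisfies
$$(\text{distance from the root of }G_r)+A+L\le F_r. \tag{7}$$
Indeed, the left side is at most $(6N+1)M$ for a spine task and at most $3NM$ for a task in a side copy.

In the next two lemmas, $\lambda G_r$ is a rooted subtree of the whole instance. Their proofs measure time in units of $\lambda$.

**Lemma 6.** *In the resume model, suppose that the rover first reaches the root of $\lambda G_r$ with delay $\lambda$. There is a plan that makes at most $r$ draws, all timely, ignores their outcomes, and returns to this root with delay at most $\lambda F_r$. Its expected score $s_r$ is at least $r-2$.*

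*Proof.* For $r=0$ the empty plan works, with $s_0=0$. For $r\ge1$, test the spine tasks in order until one passes. If none does, return to $p_1$. This happens with probability $(1-\varepsilon)^N\le e^{-r}$.

If the test at $p_j$ is the first to pass, the delay is $1+\sum_{j'\le j}2^{j'-1}=2^j$. Enter the side copy and follow its plan. The rover is back at $p_j$ with delay at most $2^jF+2\Delta_j=A_j$. It resumes the task there, makes a timely draw, and returns to $p_1$. In either case, the final delay is at most
$$(2N+1)M+L+4(N-1)M\le F_r .$$

Since $s_{r-1}+v_r\le r$,
$$s_r\ge(1-e^{-r})(s_{r-1}+v_r)\ge s_{r-1}+1-2^{-r}-re^{-r}.$$
The claim follows from $\sum_{r\ge1}(2^{-r}+re^{-r})<2$. □

**Lemma 7.** *In the reset model, fix any policy and any history up to the first arrival at the root of $\lambda G_r$. The conditional expected score from the tasks of $\lambda G_r$ is at most $v_r$.*

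*Proof.* We use induction, the case $r=0$ being trivial. By (7), a timely draw in a side copy occurs at delay at most $M$. After any draw on the spine, the delay is at least $L$, which exceeds $M$ and every $A_j$. Preparations are uninterrupted under reset, so no later draw in $\lambda G_r$ is timely. The score is therefore at most $v_r$ unless the rover enters a side copy before making any spine draw.

Suppose that it does, and that the first copy entered is the one at $p_j$. Condition on the history up to that moment. This copy contributes at most $v_{r-1}$ in expectation, and all spine tasks are in their initial states. When the rover returns to the spine, its delay is at least $2\Delta_j\ge2M$. The remaining tasks contribute as follows.

- The other side copies contribute nothing, since the delay exceeds $M$.
- A spine task with $j'>j$ contributes nothing, since $A_{j'}\le2\Delta_j-M$.
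- A spine task with $j'<j$ contributes nothing, since the rover reaches it with delay at least
$$2\Delta_j+4(j-j')M=2\Delta_{j'}+2(j-j')M>A_{j'}.$$
- The task at $p_j$ needs a passed test performed between delays $2\Delta_j$ and $A_j$. At most $2F$ tests fit in this interval, so it contributes at most $2F\varepsilon=2^{-r}$ in expectation.

The total is at most $v_{r-1}+2^{-r}=v_r$. □

**Theorem 2.** *For every $B$, $P(B)\ge\log^*B-7$, even for tree metrics and tasks that are Markov chains. Hence $|P(B)-\log^*B|$ is bounded by an absolute constant.*

*Proof.* In the construction of $G_r$ we have $F\ge2^{r-1}\ge r$. So $N\le4F^3$ and
$$F_r\le32F^4\,2^{4F^3}\le2^{13F^3}.$$
The numbers $Y_r=45F_r^3$ therefore satisfy $Y_r\le2^{Y_{r-1}}$ and $Y_0<\mathrm{tow}(4)$. Thus $F_r<\mathrm{tow}(r+4)$.

We may assume that $\log^*B>7$. Take $G_r$ with $r=\log^*B-5$. Then $F_r<B$, so by (7) all deadlines are less than $B$. Waiting one step and applying Lemma 6 gives $V_{\rm resume}\ge(1-\delta)^r(r-2)$. Lemma 7 gives $V_{\rm reset}\le1$, and the task at $p_1$ shows that $V_{\rm reset}>0$. Now let $\delta\to0$. The last statement follows from Theorem 1. □

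### The Role of the Restrictions

Theorem 1 relies on a restart costing only the time that it takes. The next example shows that this condition is needed. It exploits the benefit of switching between tasks that was identified by Gupta et al. (2011).

**Proposition 1.** *If actions may consume a second resource, or may have random durations during which they cannot be aborted, then the price of reset is $\Omega(\log B/\log\log B)$, even with a single site.*

*Proof.* For large $B$, let $m$ be the largest integer with $m2^m<B$. Take $m$ identical Markov chains, each with reward $1/\delta$. For $k=1,\dots,m$, step $2^k$ of a chain ends with a draw. A win has probability $\delta$ and leads to the goal after $B-m2^k$ further steps. After a loss the chain continues, and it dies after the last loss. The $k$-th draw is timely if it occurs by time $m2^k$.

The resuming rover advances all chains to step 2, then all to step 4, and so on. This plan makes $m^2$ timely draws, so finishing its first win earns at least $(1-\delta)^{m^2}m^2$.

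Under reset, an attempt occupying $[s,s+a]\subseteq[0,B]$ makes a timely $k$-th draw only if $(s+1)/m\le2^k\le a$. It therefore makes at most
$$1+\log m+\log\frac{s+1+a}{s+1}$$
timely draws. Over all attempts, the last terms sum to at most $\log(B+1)=O(m)$. So $V_{\rm reset}=O(m\log m)$ whenever the expected number of nonempty attempts is at most $m$.

Either extension can enforce this limit. In the first, the initial action of each chain consumes one of $m$ units of a second resource. In the second, it lasts $B$ time units with probability $1/m$. The resuming plan is unaffected in the first case. In the second, it avoids the long duration with probability $(1-1/m)^m\ge1/4$. As $\delta\to0$, the ratio is $\Omega(m/\log m)$. □

## Summary and Related Work

For rover SOSPs with one resource, deterministic travel and unit-time actions, the price of reset is $\log^*B$ up to an additive constant. Meuleau et al. (2006) show that factored policies are optimal within the reset model. Our result compares that model with one in which progress is kept. It concerns optimal values and does not supply an efficient planner. We have not optimized the additive constant, which exceeds $\log^*B$ for every practical budget.

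The closest earlier work compares policies that may return to a task with policies that may not. Guha and Munagala (2009) obtain constant-factor policies that never return, for bandits with metric switching costs. They assume martingale rewards and separate budgets for travel and work. A reward paid only on completion need not have the martingale property. Without that property, Gupta et al. (2011) show that returning can be necessary for near-optimality, even with no travel. Their constant-factor algorithm for general Markov chains, and that of Ma (2018), resume suspended arms. Theorem 1 shows that, for tasks with one-time rewards, returning *without any saved state* loses only a constant factor at one site, and only $\log^*B+O(1)$ with travel. We know of no earlier bound of this kind.

In stochastic orienteering (Gupta et al. 2012), travel and work share one budget, but each job is run once. The gap studied there is between adaptive and non-adaptive policies. Bansal and Nagarajan (2015) show that it is $\Omega(\sqrt{\log\log B})$, and Alemán Espinosa and Swamy (2024) prove a related bound for separate budgets. Our lower bound shares their use of nested time scales and exact deadlines. Both of our rovers are fully adaptive, however, and the weaker one may retry as often as time permits.

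Several ingredients of the upper bound have precedents. Lemma 1 combines the best-ratio restart rule of Luby, Sinclair and Zuckerman (1993) with a Markov-inequality argument in the style of Dean, Goemans and Vondrák (2008). The separation of short and long completions follows Gupta et al. (2011), as does the idea of not interrupting a task that has received a constant fraction of all steps. Splitting rewards at a threshold is standard in prophet inequalities (Samuel-Cahn 1984). Geometrically growing restarts are used by Jäger et al. (2022) for a completion-time objective. To our knowledge, the anchored replays, their charging argument and the recursive lower bound are new.

We leave random travel times open. Our charging argument uses the fact that the value $U$ never increases along a run, and with random travel this holds only in expectation.
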